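# How Many Cholesky Decompositions Does Linear Interpolation of the Least Squares Detector Need in Rayleigh Fading?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-user receiver can compute its least squares (LS) weight matrix by Cholesky decomposition at a few frequencies and interpolate between them. We determine the error this causes. The channel is $L$-tap Rayleigh with $M$ uncorrelated antennas and $N$ possibly correlated users sharing one delay profile, where $M>N\ge2$ and $L\ge2$. For every linear scheme whose nodes and scalar coefficients do not depend on the channel realization, we give the exact mean squared detection error. We then find, up to absolute constant factors, how many decompositions such schemes need to reach a sufficiently small error. The upper bound holds for every delay profile, and the matching lower bound holds for the flat one. For large systems with a fixed ratio $N/M$, a flat profile and uncorrelated users, we also obtain the exact exponential rate of the best scheme.

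## I. Introduction

The cost of linear detection in a wideband Massive MIMO receiver depends on the bitwidth of each Cholesky decomposition and on the number of decompositions. Osinsky, Bychkov, Trefilov, Lyashev and Ivanov [1] study the bitwidth. They estimate the round-off error of the LS solution and propose lowering the precision while some other error dominates.

Their algorithm forms the weight matrix $W=H^+$ explicitly, so that it can be interpolated between nearby channels. This introduces an error that they do not analyze. The channel is a trigonometric polynomial in frequency, but its pseudoinverse is not. How many decompositions are needed before the interpolation error falls to the level of round-off?

### A. Problem definition

Let $M>N\ge2$ and $L\ge2$. At frequency $t\in[0,2\pi)$ the channel is
$$
H(t)=G(t)B,\qquad G(t)=\sum_{\ell=0}^{L-1}\sqrt{p_\ell}\,G_\ell\,e^{\mathrm i\ell t}.
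$$
The $M\times N$ matrices $G_\ell$ are independent and have independent $\mathcal{CN}(0,1)$ entries. The *profile* $(p_\ell)$ is a probability vector, called *flat* if $p_\ell=1/L$. The fixed invertible matrix $B$ describes user powers and correlations. Put
$$
\operatorname{cond}_F(B)=\|B\|_F\|B^{-1}\|_F,\qquad \kappa^2=\frac{\operatorname{cond}_F^2(B)-1}{N^2-1}\ge1 .
$$

A *scheme* consists of nodes $t_1,\dots,t_K$ and measurable coefficients $a_j(t)\in\mathbb C$. Both may depend on $M,N,p,B$, but not on the $G_\ell$. The scheme uses $K$ decompositions and outputs
$$
\hat W(t)=\sum_{j=1}^K a_j(t)H(t_j)^+ .
$$
As in [1], the received signal is noise-free, and the transmitted vector $X$ is independent of the channel and uniform on the unit sphere. The error is
$$
\mathcal E(t)=\mathbb E\|\hat W(t)H(t)X-X\|_2^2=\tfrac1N\,\mathbb E\|\hat W(t)H(t)-I\|_F^2 ,
$$
and $\bar{\mathcal E}$ is its average over $t$. We take the weights at the nodes to be exact, which isolates interpolation from round-off. Frequency is continuous, so the number of subcarriers does not cap $K$.

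### B. Contribution

Theorem 2 gives $\mathcal E(t)$ exactly for every scheme and every finite $M,N,L$.

Theorem 3 concerns a target error $\delta\le\delta_0\min\{1,\kappa\sqrt{N/M}\}$, where $\delta_0$ is an absolute constant. Put $\beta=\ln(\kappa/\delta)$ and $d=M-N+1$. For the flat profile, the least $K$ achieving $\bar{\mathcal E}\le\delta^2$ is, up to absolute constants, $L\Phi(\beta)$, where
$$
\Phi(\beta)=\frac{\sqrt{Md}\,\bigl(e^{\beta/d}-1\bigr)}{\ln\bigl(2+\frac{M}{N+\beta}\bigr)} .\tag{1}
$$
The same order of $K$ suffices for every profile. Theorem 4 gives the exact decay rate in the large-system limit for the flat profile and $B=I$.

## II. Known results

Under its stochastic assumptions, [1] estimates the round-off error of the LS solution by
$$
\frac{\sqrt M}{N}\,\varepsilon\operatorname{cond}_F(H^HH),\tag{2}
$$
where $\varepsilon$ is the scaled machine precision. We use (2) only for comparison.

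Exact interpolation algorithms for inversion and QR decomposition [2], [3] interpolate auxiliary polynomial quantities whose degree grows with the matrix size. Jeon, Li and Studer [4] interpolate the Gram matrix, which $2L-1$ nodes determine, and compute the errors of low-order schemes. The interpolated Gram matrix must still be factorized.

The closest work is by Kashyap, Mollén, Björnson and Larsson [5]. They interpolate the pseudoinverse by the DFT and argue that $L$ nodes are enough when the array is large. Moments of a single zero-forcing matrix applied to the channel taps appear in [6]. We know of no earlier exact error formula for general interpolation of $W$, and of no lower bound over all nodes and coefficients.

Our starting point is the covariance of two log-determinants. The correlation of mutual information across frequencies was computed exactly in [7] and asymptotically in [8]. We need it as a function of a matrix-valued correlation, so we derive it from the following classical facts.

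For a partition $\lambda$ with at most $N$ rows, let $s_\lambda(P)$ be the Schur polynomial of the eigenvalues of $P$, and let $h_\lambda$ be the product of the hook lengths. Put $(x)_\lambda=\prod_{(i,j)\in\lambda}(x+j-i)$ and $(x)_k=x(x+1)\cdots(x+k-1)$. Then $s_\lambda(I_N)=(N)_\lambda/h_\lambda$ [11]. Define
$$
{}_2F_1(x,y;M;P)=\sum_\lambda\frac{(x)_\lambda(y)_\lambda}{(M)_\lambda h_\lambda}\,s_\lambda(P).
$$
This series converges locally uniformly for $x,y\in\mathbb C$ and $\|P\|_2<1$.

**Theorem 1** ([9], [10, Ch. XV]).

(a) If $U$ is Haar unitary of order $M$ and $\operatorname{rank}Y\le N$, then
$$\mathbb E\,e^{2\operatorname{Re}\operatorname{tr}YU}=\sum_\lambda \frac{s_\lambda(YY^H)}{(M)_\lambda h_\lambda}.$$

(b) For $x>N-1$ and $Q\succ0$, with $\Gamma_N$ the complex multivariate gamma function,
$$
\int_{A\succ0}e^{-\operatorname{tr}QA}(\det A)^{x-N}s_\lambda(YA)\,dA=\Gamma_N(x)\,(x)_\lambda(\det Q)^{-x}s_\lambda(YQ^{-1}).
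$$

(c) ${}_2F_1(x,y;M;P)=\det(I-P)^{M-x-y}\,{}_2F_1(M-x,M-y;M;P)$.

Below, $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants unless stated otherwise.

## III. Correlation of two pseudoinverses

For $k\ge1$ and $0\le r<\min(k,N)$, let $f_{k,r}=(N-r)_k/(M-r)_k$. Define
$$
c_k=\frac1k\sum_r f_{k,r},\qquad c_k'=\frac1k\sum_r(k-1-2r)f_{k,r}.
$$
In particular, $c_1=N/M$ and $c_1'=0$.

**Proposition 1.** Let the pairs of corresponding entries of $G_1,G_2\in\mathbb C^{M\times N}$ be independent and jointly circular Gaussian, with unit variances and $\mathbb E(G_1)_{mn}\overline{(G_2)_{mn}}=\rho$. Put $\Omega=G_1^+(G_2^+)^H$. For $|\rho|<1$,
$$
\begin{aligned}
\mathbb E\operatorname{tr}\Omega&=\sum_{k\ge1}c_k\rho^{k-1}\bar\rho^k,\\
\mathbb E(\operatorname{tr}\Omega)^2&=\sum_{k\ge2}(k-1)c_k\rho^{k-2}\bar\rho^k,\\
\mathbb E\operatorname{tr}(\Omega^2)&=\sum_{k\ge2}c_k'\rho^{k-2}\bar\rho^k .
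\end{aligned}\tag{3}
$$
The first identity also holds for $|\rho|=1$, and $\sum_kc_k=N/(M-N)$.

*Proof.* We allow a general cross-covariance within each row, $R_{ij}=\mathbb E(G_1)_{mi}\overline{(G_2)_{mj}}$, with $\|R\|_2<1$. Let $A_1=G_1^HG_1$, $A_2=G_2^HG_2$, and
$$\Psi(R)=\operatorname{Cov}(\ln\det A_1,\ln\det A_2).$$

By unitary invariance, we may take $R$ diagonal and nonnegative when computing $\Psi$. With $Q=(I-R^2)^{-1}$, the joint density is
$$
\pi^{-2MN}(\det Q)^M\exp\bigl(-\operatorname{tr}QA_1-\operatorname{tr}QA_2+2\operatorname{Re}\operatorname{tr}QRG_2^HG_1\bigr).
$$
Average over $G_1\mapsto UG_1$ using Theorem 1(a), and integrate over $A_1$ and $A_2$ using (b). For small real $x,y$ all terms are nonnegative, and we obtain
$$
\begin{aligned}
\frac{\mathbb E(\det A_1)^x(\det A_2)^y}{\mathbb E(\det A_1)^x\,\mathbb E(\det A_2)^y}
&=\det(I-R^2)^{M+x+y}\,{}_2F_1(M+x,M+y;M;R^2)\\
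&={}_2F_1(-x,-y;M;R^2),
\end{aligned}
$$
where the last step is (c).

Apply $\partial_x\partial_y$ at zero. Only the hooks $\lambda=(k-r,1^r)$ contribute, because $(-x)_\lambda$ has a multiple zero for every other nonempty partition. For a hook, $h_\lambda=k(k-r-1)!\,r!$ and $(M)_\lambda=(M-r)_k$. Hence, for general $R$,
$$
\Psi(R)=\sum_{k,r}\frac{(k-r-1)!\,r!}{k\,(M-r)_k}\,s_{(k-r,1^r)}(RR^H).\tag{4}
$$

We now differentiate in $R$, using Wirtinger derivatives throughout. By Price's identity [12], the derivative $\partial_{ij}=\partial/\partial R_{ij}$ of a Gaussian expectation inserts the operator $\sum_m\partial_{(G_1)_{mi}}\partial_{\overline{(G_2)_{mj}}}$. Also,
$$
\frac{\partial\ln\det G^HG}{\partial G_{mi}}=G^+_{im},\qquad
\frac{\partial G^+_{im}}{\partial G_{m'n}}=-G^+_{im'}G^+_{nm}.\tag{5}
$$
Therefore $\partial_{ij}\Psi=\mathbb E\,\Omega_{ij}$ and $\partial_{ij}\partial_{i'j'}\Psi=\mathbb E\,\Omega_{ij}\Omega_{i'j'}$.

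The integrations by parts are justified as follows. Rank-deficient matrices have real codimension $2d\ge4$, so almost every coordinate line avoids them. The first derivatives of $G^+$ are $O(\|G^+\|_2^2)$, which is integrable against Gaussian weights because $M>N$. Finally, the joint density and its derivatives are dominated by a product of such weights.

The three expectations in (3) are thus obtained by applying $\sum_i\partial_{ii}$, $(\sum_i\partial_{ii})^2$ and $\sum_{i,j}\partial_{ij}\partial_{ji}$ to (4) at $R=\rho I$, with $R^H=\bar\rho I$ held fixed. On $s_\lambda(R)$ these operators give $s_\lambda(I)$ times, respectively,
$$
k\rho^{k-1},\qquad k(k-1)\rho^{k-2},\qquad k(k-1-2r)\rho^{k-2}.
$$
The first two follow from homogeneity. The third operator sends $R^{\otimes k}$, at $R=I$, to twice the sum of all transpositions. On the representation $\lambda$, that sum acts as the scalar $\sum_{(i,j)\in\lambda}(j-i)=k(k-1-2r)/2$ [11]. Substituting $s_\lambda(I)=(N-r)_k/h_\lambda$ proves (3).

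For the boundary case, write $G_2=\bar\rho G_1+\sqrt{1-|\rho|^2}\,G_3$ with $G_3$ independent, and let $|\rho|\uparrow1$ radially. Then $G_2^+$ converges almost surely, while $\mathbb E\|G_2^+\|_F^2=N/(M-N)$ stays constant. Hence it converges in $L^2$, and monotone convergence of the series finishes the proof. ∎

To estimate the coefficients, define for real $m\ge0$
$$
g(m)=\prod_{j=N-1}^{M-1}\frac{j}{j+m}.
$$

**Lemma 1.** For integers $k\ge1$ and $n\ge0$,
$$
g(2k)\le c_k\le3g(k),\qquad \sum_{k>n}g(k)=\frac{N-1+n}{M-N}\,g(n).
$$

*Proof.* We have $f_{k,r}=\prod_{j=N}^{M-1}\frac{j-r}{j-r+k}$, which decreases in $r$. So
$$c_k\le\min(1,N/k)\,\frac{N-1+k}{N-1}\,g(k)\le3g(k).$$
At least $\min(k,N/2)$ admissible indices satisfy $r\le N/2$, and for these $f_{k,r}\ge\prod_{j=N}^{M-1}\frac j{j+2k}$. Since $\min(1,\frac N{2k})\ge\frac{N-1}{N-1+2k}$, the lower bound follows. The sum telescopes because
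$$(M-N)g(k)=(N-2+k)g(k-1)-(N-1+k)g(k).\qquad∎$$

## IV. Interpolation error

Fix a scheme and a frequency $t$. For $y\in\mathbb Z$ define
$$
F(y)=\sum_ja_j(t)e^{-\mathrm iy(t_j-t)},\qquad \bar F(y)=\sum_\ell p_\ell F(y+\ell).
$$
Thus $F(y)=1$ means that the harmonic $e^{-\mathrm iyt}$ is reproduced exactly.

Let $\ell_1,\ell_1',\ell_2,\ell_2',\dots$ be independent with law $p$. Put
$$
S_k=\sum_{s=1}^k(\ell_s'-\ell_s),\qquad T_{k,s}=F(S_k+\ell_s)-\bar F(S_k)\quad(1\le s\le k).
$$
Define $v_k=\mathbb E|T_{k,1}|^2$, and $w_k=\mathbb E\,T_{k,1}\overline{T_{k,2}}$ for $k\ge2$, with $w_1=0$. By exchangeability,
$$
\sigma_k:=v_k+(k-1)w_k=\frac1k\,\mathbb E\Bigl|\sum_sT_{k,s}\Bigr|^2\in[0,kv_k].
$$

**Theorem 2.** For every profile and every scheme,
$$
\mathcal E(t)=|1-\bar F(0)|^2+\sum_{k\ge1}\Bigl[\kappa^2\Bigl(c_kv_k+\frac{c_k'}Nw_k\Bigr)-\frac{\kappa^2-1}{N^2}\,c_k\sigma_k\Bigr].\tag{6}
$$

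*Proof.* By stationarity we may take $t=0$. Let $\rho(s)=\sum_\ell p_\ell e^{\mathrm i\ell s}$ and $u_j(\ell)=1-\rho(-t_j)e^{\mathrm i\ell t_j}$. The matrix
$$
U_j=G(0)-\rho(-t_j)G(t_j)=\sum_\ell\sqrt{p_\ell}\,u_j(\ell)G_\ell
$$
is independent of $G(t_j)$. Put $Z_j=G(t_j)^+U_j$ and $Z=\sum_ja_jZ_j$. Then $\mathbb EZ=0$ and
$$
\hat WH-I=B^{-1}\bigl((\bar F(0)-1)I+Z\bigr)B.
$$

Let $Z_0$ be the traceless part of $Z$. Its law is invariant under unitary conjugation. By Schur's lemma, its second moment is therefore isotropic on the space of traceless matrices. The sum of $\|B^{-1}EB\|_F^2$ over an orthonormal basis $\{E\}$ of that space is $\operatorname{cond}_F^2(B)-1$. Consequently,
$$
\mathcal E=|1-\bar F(0)|^2+\frac{\mathbb E|\operatorname{tr}Z|^2}{N^2}+\frac{\kappa^2}N\Bigl(\mathbb E\|Z\|_F^2-\frac{\mathbb E|\operatorname{tr}Z|^2}N\Bigr).\tag{7}
$$

Take two nodes, labelled $1$ and $2$ and possibly equal. Put $\rho=\rho(t_1-t_2)$ and $\Omega=G(t_1)^+(G(t_2)^+)^H$. With $\ell\sim p$, define
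$$
\alpha=\mathbb E\,u_1(\ell)\overline{u_2(\ell)},\qquad
\gamma=\mathbb E\bigl[u_1(\ell)e^{-\mathrm i\ell t_2}\bigr]\,\mathbb E\bigl[e^{\mathrm i\ell t_1}\overline{u_2(\ell)}\bigr].
$$
Apply Gaussian integration by parts to the entries of $U_1$ and $\overline{U_2}$. Either they pair with each other, or $U_1$ differentiates $\overline{G(t_2)^+}$ and $\overline{U_2}$ differentiates $G(t_1)^+$. By (5),
$$
\mathbb E\,(Z_1)_{in}\overline{(Z_2)_{i'n'}}=\alpha\,\mathbf 1_{n=n'}\,\mathbb E\,\Omega_{ii'}+\gamma\,\mathbb E\,\Omega_{in}\Omega_{n'i'}.
$$
For $|\rho|<1$ this is justified as in Proposition 1. For $|\rho|=1$, the matrices $G(t_1)$ and $G(t_2)$ are proportional and independent of $(U_1,U_2)$. Then $\gamma=0$ and the second term is absent. Summing over indices gives
$$
\begin{aligned}
\mathbb E\operatorname{tr}Z_1Z_2^H&=N\alpha\,\mathbb E\operatorname{tr}\Omega+\gamma\,\mathbb E\operatorname{tr}(\Omega^2),\\
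\mathbb E\operatorname{tr}Z_1\,\overline{\operatorname{tr}Z_2}&=\alpha\,\mathbb E\operatorname{tr}\Omega+\gamma\,\mathbb E(\operatorname{tr}\Omega)^2.
\end{aligned}
$$

On the other hand,
$$T_{k,s}=\sum_ja_je^{-\mathrm it_j(S_k+\ell_s)}u_j(\ell_s),$$
and $S_k+\ell_s$ does not involve $\ell_s$. So the same pair of nodes contributes $a_1\bar a_2\,\alpha\rho^{k-1}\bar\rho^k$ to $v_k$ and $a_1\bar a_2\,\gamma\rho^{k-2}\bar\rho^k$ to $w_k$. Proposition 1 now yields
$$
\mathbb E\|Z\|_F^2=\sum_k(Nc_kv_k+c_k'w_k),\qquad \mathbb E|\operatorname{tr}Z|^2=\sum_kc_k\sigma_k .
$$
These series converge absolutely, since $v_k$ is bounded and $w_k$ decays geometrically. Substitution in (7) proves (6). ∎

**Corollary 1.** The $k$-th term of the series in (6) lies between $\frac12\kappa^2c_kv_k$ and $\kappa^2c_k(v_k+\sigma_k/N)$. The first term equals $\operatorname{cond}_F^2(B)\,v_1/(MN)$.

*Proof.* Write $c_k'=\mu_k(k-1)c_k$, with $\mu_1=0$. Since $f_{k,r}$ decreases in $r$, the mean of $r$ under these weights is at most $(\min(k,N)-1)/2$. Hence $\mu_k\in[0,1]$ and $(k-1)\mu_k\ge\max(k-N,0)$.

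The $k$-th term equals $c_k(\sigma_k/N^2+\kappa^2b_k/N)$, where
$$
b_k=(N-\mu_k)v_k+(\mu_k-1/N)\sigma_k .
$$
The upper bound follows from $\kappa\ge1$. If $\mu_k\ge1/N$, then $b_k\ge(N-1)v_k$. Otherwise $\sigma_k\le kv_k$ gives
$$
b_k\ge\bigl(N+(k-1)\mu_k-k/N\bigr)v_k\ge\bigl(\max(N,k)-k/N\bigr)v_k\ge(N-1)v_k .
$$
This proves the lower bound. The value for $k=1$ follows by substitution. ∎

**Remark 1.** By Proposition 1, the power delay profile of $G(t)^+$ is
$$
q(y)=\sum_kc_k\,\mathbb P(S_k+\ell_1=y).
$$
Inversion thus spreads the channel's delays by a random walk of random length. The detection error weighs the local variation of $F$ against $q$.

## V. Upper and lower bounds

The upper bound uses the classical de la Vallée Poussin construction. Take integers $L\le D<D'\le K/2$. Let $\chi(y)$ equal $1$ for $|y|\le D$, equal $0$ for $|y|\ge D'$, and be linear in between. Set
$$
t_j=\frac{2\pi j}K,\qquad a_j(t)=\frac1K\sum_{y\in\mathbb Z}\chi(y)e^{\mathrm iy(t_j-t)}.\tag{8}
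$$

**Proposition 2.** Let $h=L/(D'-D)$ and $\tau_k=\mathbb P(|S_k|>D-L)$. For every profile and every $t$, scheme (8) satisfies
$$
\mathcal E(t)\le\kappa^2h^2\sum_kc_k\bigl(\tau_k+\sqrt{\tau_k}/N\bigr).\tag{9}
$$
In particular, let $x$ be an integer with $x\ge\sqrt{N/(M-N)}$, and take $D=(x+1)L$, $D'=2D$, $K=4D$. Then
$$
\mathcal E(t)\le40\kappa^2\sup_{m\ge x}g(m)e^{-x^2/(2m)}.\tag{10}
$$

*Proof.* Here $F(y)=\sum_{r\in\mathbb Z}\chi(y-rK)e^{\mathrm irKt}$. Thus $F=1$ on $[-D,D]$, and $|F(y+1)-F(y)|\le h/L$ everywhere. It follows that $\bar F(0)=1$, that $|T_{k,s}|\le h$, and that $T_{k,s}=0$ when $|S_k|\le D-L$. Hence $v_k\le h^2\tau_k$.

Summation by parts gives
$$
\sum_sT_{k,s}=\sum_{y=0}^{L-2}\bigl(F(S_k+y+1)-F(S_k+y)\bigr)\sum_s\bigl(\mathbf 1_{\ell_s>y}-\mathbb P(\ell_s>y)\bigr).
$$
Each inner sum is a centered binomial variable with $L^4$ norm at most $\sqrt k$. So the left side has $L^4$ norm at most $h\sqrt k$, and Cauchy–Schwarz gives $\sigma_k\le h^2\sqrt{\tau_k}$. Corollary 1 now proves (9).

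For the stated parameters, $h\le1/x$ and $\tau_k=0$ for $k\le x$. Hoeffding's inequality gives $\tau_k\le2e^{-x^2/k}$. By Lemma 1,
$$
\mathcal E(t)\le\frac{9\kappa^2}{x^2}\sum_{k>x}g(k)e^{-x^2/(2k)}.
$$
There are at most $x^2$ terms with $k\le x^2$. By Lemma 1 and the assumption on $x$, the other terms sum to at most $2x^2g(x^2)$. Since $9(1+2\sqrt e)<40$, (10) follows. ∎

The lower bound combines a discrete Poincaré inequality with the usual dimension count for linear approximation.

**Proposition 3.** Let the profile be flat, and let $\mathcal Y$ be a set of $n>K$ consecutive integers containing $\{0,\dots,L-1\}$. Every scheme with $K$ nodes satisfies
$$
\bar{\mathcal E}\ge\Bigl(1-\frac Kn\Bigr)\min\Bigl\{\frac12,\ \frac{\kappa^2L^2}{576\,n}\min_{y\in\mathcal Y}q(y)\Bigr\}.\tag{11}
$$
In particular, if $x=K/L\ge1/2$, then for every real $m\ge2048x$,
$$
\bar{\mathcal E}\gtrsim\min\bigl\{1,\ \kappa^2g(m)e^{-516x^2/m}\bigr\}.\tag{12}
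$$

*Proof.* Put $\eta(y)=\frac1L\sum_{\ell=0}^{L-1}|F(y)-\bar F(y-\ell)|^2$. Since $S_k+\ell_1$ is independent of $\ell_1$, Corollary 1 gives
$$
\mathcal E(t)\ge|1-\bar F(0)|^2+\frac{\kappa^2}2\sum_yq(y)\eta(y).\tag{13}
$$

Let $J=\lfloor L/2\rfloor\ge L/3$. If $|y-y'|\le J$, the sums defining $\eta(y)$ and $\eta(y')$ share at least $L/2$ arguments of $\bar F$. Averaging over these arguments gives
$$|F(y)-F(y')|^2\le4\eta(y)+4\eta(y').$$

Any $y\in\mathcal Y$ can be joined to any $y'\in\mathcal Y$ by at most $4n/L$ steps, all of length $J$ except possibly a shorter last one. By Cauchy–Schwarz,
$$
|F(y)-F(y')|^2\le\frac{16n}L\Bigl(\eta(y')+2\sum_{z\in\mathcal Y,\ z\equiv y\ (\mathrm{mod}\,J)}\eta(z)\Bigr).
$$
Average over $y\in\mathcal Y$ and $y'\in\{0,\dots,L-1\}$. Each residue class contains at most $4n/L$ points of $\mathcal Y$, and $\bar F(0)$ is the mean of $F(y')$. Therefore
$$
\frac1n\sum_{y\in\mathcal Y}|F(y)-1|^2\le2|1-\bar F(0)|^2+\frac{288\,n}{L^2}\sum_{z\in\mathcal Y}\eta(z).\tag{14}
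$$

Let $\phi_t=(e^{-\mathrm iyt})_{y\in\mathcal Y}$. The sum on the left of (14) is at least the squared distance from $\phi_t$ to the span of $\phi_{t_1},\dots,\phi_{t_K}$. The average of $\phi_t\phi_t^H$ over $t$ is the identity, so this squared distance averages to at least $n-K$. Together with (13), this proves (11).

For (12), take $\mathcal Y=\{-K,\dots,L-1+K\}$, so that $2K\le n\le4K$. The variable $(S_k+\ell_1-\frac{L-1}2)/L$ is a sum of $j=2k-1$ independent copies of a symmetric uniform lattice variable $\zeta$. Here $|\zeta|<1/2$ and $v=\mathbb E\zeta^2\in[1/16,1/12]$. The law of the sum is symmetric and log-concave, hence unimodal. In this scale, the points of $\mathcal Y$ lie in $[-2x,2x]$.

Let $k\ge512x$. Tilt each summand by the density $1+z\zeta$, where $z=(2x+\sqrt j)/(jv)\le2$. The tilted sum has mean $2x+\sqrt j$ and variance at most $j/12$. It therefore lies in $[2x,2x+2\sqrt j]$ with probability at least $11/12$. By Cauchy–Schwarz, the original probability of that interval is at least
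$$
(11/12)^2(1+z^2v)^{-j}\gtrsim e^{-128x^2/k}.
$$
The interval contains at most $3L\sqrt j$ lattice points. Unimodality then gives
$$
\mathbb P(S_k+\ell_1=y)\gtrsim\frac{e^{-128x^2/k}}{L\sqrt k}\qquad(y\in\mathcal Y).
$$
Using $\sqrt k/x\ge e^{-x^2/k}$, we obtain
$$
\frac{L^2}n\min_{\mathcal Y}q\gtrsim\sum_{k\ge512x}\frac{c_k}k\,e^{-129x^2/k}.
$$
Keep only the terms with $m/4\le k\le m/2$, for which $c_k\ge g(m)$ by Lemma 1. This proves (12). ∎

## VI. Effect on the number of decompositions

Bounds (10) and (12) have the same form. It remains to invert them. Let
$$\Lambda(m)=-\ln g(m)=\sum_{j=N-1}^{M-1}\ln(1+m/j).$$

**Lemma 2.** There is an absolute constant $C_*\ge3$ such that the following hold for $\beta\ge1$.

(a) If $x\ge C_*\Phi(\beta)$, then $\Lambda(m)+x^2/(2m)\ge2\beta$ for all $m\ge x$.

(b) If $0<x\le\Phi(\beta)/C_*$, then $\Lambda(m)+516x^2/m\le2\beta$ for some $m\ge2048x$.

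(c) $\Phi(\beta)\le\Phi(\beta+1)\le6\Phi(\beta)$.

*Proof.* Let $\omega$ be the denominator in (1). Increasing $\beta$ by one multiplies the numerator by a factor in $[1,3]$ and divides $\omega$ by a factor in $[1,2]$. This proves (c).

The geometric mean of $N-1,\dots,M-1$ is at least $((M-1)!)^{1/(M-1)}\ge M/e$. Hence
$$
d\ln(1+m/M)\le\Lambda(m)\le d+d\ln(1+m/M).\tag{15}
$$

*Case 1: $\beta\ge2d$.* Here $\Phi\asymp\sqrt{Md}\,e^{\beta/d}$. By (15) and the inequality $z\ge d\ln(z/d)$,
$$
\Lambda(m)+\frac{x^2}{2m}\ge d\ln\frac{x^2}{2Md},
$$
which gives (a). For (b), take $m=M(e^{2\beta/d-2}-1)$. Then $\Lambda(m)\le2\beta-d$, $\Phi^2/m\asymp d$, and $\Phi\lesssim m$.

*Case 2: $\beta<2d$ and $M\le2N$.* Here $\Phi\asymp\beta\sqrt{M/d}$. Put $m_0=M(e^{2\beta/d}-1)\asymp M\beta/d$. For $m\ge m_0$ we have $\Lambda(m)\ge2\beta$. For $m<m_0$ we have $x^2/(2m)\ge2\beta$ as soon as $x^2\ge4\beta m_0$. This gives (a).

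For (b), note that $\Lambda(m)\le dm/(N-1)\le4dm/M$, and take $m=M\beta/(4d)$. Then $\Lambda(m)\le\beta$, $\Phi^2/m\asymp\beta$, and $\Phi\lesssim m$.

*Case 3: $\beta<2d$ and $M>2N$.* Here $d>M/2$ and $\Phi\asymp\beta/\omega$. Put $\varphi(m)=m\ln(2+\frac M{N+m})$. For $m\le e^4M$,
$$
\Lambda(m)\ge\sum_j\frac m{j+m}\ge m\ln\Bigl(1+\frac M{2(N+m)}\Bigr)\gtrsim\varphi(m).
$$
Conversely, the terms of $\Lambda(m)$ with $j\le m$ sum to at most $\int_0^m\ln(2m/y)\,dy\le2m$. Each remaining term is at most $m/j$ and has $j\ge\max(N-1,m)\ge(N+m)/3$. Thus $\Lambda(m)\lesssim\varphi(m)$ for all $m$.

Set $m=\nu\beta/\omega$, and recall that $\omega\ge\ln2$. If $\nu\ge1$, then $N+m\le2\nu(N+\beta)$, so
$$\varphi(m)\ge\frac{\nu\beta}{2+\log_2\nu}.$$
A large absolute $\nu$ therefore gives $\Lambda(m)\ge2\beta$. (If $m>e^4M$, this follows directly from (15).) Since $\Lambda$ increases, (a) follows.

If $\nu\le1/4$, then $N+m\ge(\nu/\omega)(N+\beta)$, so
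$$\varphi(m)\le2\nu\bigl(1+\ln(1/\nu)\bigr)\beta.$$
A small absolute $\nu$ gives $\Lambda(m)\le\beta$ and $m\le\beta$. Then (b) holds for every $x\le m/2048$. ∎

**Theorem 3.** There is an absolute constant $\delta_0>0$ with the following property. Let $M>N\ge2$, $L\ge2$,
$$0<\delta\le\delta_0\min\{1,\kappa\sqrt{N/M}\},\qquad\beta=\ln(\kappa/\delta).$$

(i) For every profile, a scheme (8) with $K\lesssim L\Phi(\beta)$ nodes achieves $\mathcal E(t)\le\delta^2$ at every $t$.

(ii) For the flat profile, every scheme with $\bar{\mathcal E}\le\delta^2$ has $K\gtrsim L\Phi(\beta)$.

*Proof.* For $\delta_0\le1/e$ we have $\beta\ge1+\frac12\ln(M/N)$. The denominator in (1) is then at most $2\beta$, so $\Phi(\beta)\ge\frac12\sqrt{M/d}\ge\frac12$.

(i) Take $x=\lceil C_*\Phi(\beta+2)\rceil$. Then $x^2\ge2M/d\ge N/(M-N)$. By (10) and Lemma 2(a),
$$\mathcal E(t)\le40\kappa^2e^{-2\beta-4}\le\delta^2.$$
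By Lemma 2(c), $K=4(x+1)L\lesssim L\Phi(\beta)$.

(ii) If $K\le L/2$, apply (11) with $\mathcal Y=\{0,\dots,L-1\}$, on which $q\ge c_1/L$. This gives $\bar{\mathcal E}\gtrsim\min\{1,\kappa^2N/M\}$, contradicting $\bar{\mathcal E}\le\delta^2$ when $\delta_0$ is small. So $x=K/L>1/2$.

Let $c_*$ be the constant in (12), and fix a positive integer $\beta_0$ with $c_*e^{2\beta_0}>1$. Choose $\delta_0$ so that $\delta_0^2<c_*$ and $\ln(1/\delta_0)\ge\beta_0+1$. If $x\le\Phi(\beta-\beta_0)/C_*$, then (12) and Lemma 2(b) give
$$\bar{\mathcal E}\ge c_*\min\{1,e^{2\beta_0}\delta^2\}>\delta^2,$$
a contradiction. Hence $x>\Phi(\beta-\beta_0)/C_*\gtrsim\Phi(\beta)$. ∎

Under the assumptions of Theorem 3, with a flat profile, the optimal number of nodes has the following regimes.

| Regime | Optimal $K$, up to constants |
|---|---|
| $\beta\le d$, $M>2N$ | $L\beta\big/\ln\bigl(2+\frac M{N+\beta}\bigr)$ |
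| $\beta\le d$, $M\le2N$ | $L\beta\sqrt{M/d}$ |
| $\beta\ge d$ | $L\sqrt{Md}\,(\kappa/\delta)^{1/d}$ |

For a target proportional to $2^{-b}$, as for round-off with $b$ mantissa bits, $\beta$ equals $b\ln2$ plus a term independent of $b$. The cost is then linear in $\beta$, up to the displayed logarithm, until $\beta$ reaches the zero-forcing diversity order $d$. Beyond that point it is exponential.

For large systems the cost of one bit can be found exactly.

**Theorem 4.** Fix $L\ge2$, the flat profile and $B=I$. Let $\mathcal E^*(K)$ be the infimum of $\bar{\mathcal E}$ over all schemes with $K$ nodes. Let $M,N\to\infty$ with $N/M\to\xi\in(0,1)$, and let $\theta>0$ solve
$$
\frac{\sinh(L\theta/2)}{L\sinh(\theta/2)}=\frac1{\sqrt\xi}.\tag{16}
$$
Then, for each fixed $K\ge2L+2$,
$$
K^{-2}e^{-\theta K/2}\lesssim\liminf\mathcal E^*(K)\le\limsup\mathcal E^*(K)\lesssim e^{-\theta K/2},
$$
with constants depending only on $L$ and $\xi$.

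*Proof.* We have $c_k\to\xi^k$ for each $k$, and $\sum_kc_k\to\xi/(1-\xi)$. So the convergence holds in $\ell^1$. Thus $q$ converges in $\ell^1$ to a positive sequence $q_\infty$ with
$$
\sum_yq_\infty(y)z^y=\frac{\xi P(z)}{1-\xi P(z)P(1/z)},\qquad P(z)=\frac1L\sum_{\ell=0}^{L-1}z^\ell .
$$
On the annulus $e^{-\theta}\le|z|\le e^\theta$, equation (16) gives
$$|P(z)P(1/z)|\le P(|z|)P(1/|z|)\le1/\xi.$$
Equality holds throughout only at $z=e^{\pm\theta}$. These two points are simple poles, so $q_\infty(y)\asymp e^{-\theta|y|}$.

For the lower bound, use (11) with $\mathcal Y=\{y:|y|\le\lceil K/2\rceil\}$. For the upper bound, use (9) with $D'=\lfloor K/2\rfloor$ and $D=D'-1$. This gives
$$
\mathcal E(t)\le L^2\Bigl(\sum_{|y|>D-2L}q(y)+\frac1{M-N}\Bigr),
$$
and we pass to the limit. ∎

## VII. Numerical examples

The numbers below are evaluations of formulas, not simulations.

Consider DFT interpolation from $L$ equispaced nodes with a flat profile. It reproduces the harmonics $0,\dots,L-1$, and $F(y)=e^{\mathrm iLt\lfloor y/L\rfloor}$. Therefore
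$$|T_{1,1}|=\frac{|S_1|}L\,|1-e^{\mathrm iLt}|.$$
Since $\mathbb ES_1^2=(L^2-1)/6$, Corollary 1 gives
$$
\bar{\mathcal E}\ge\frac{\operatorname{cond}_F^2(B)}{3MN}\Bigl(1-\frac1{L^2}\Bigr).
$$

Take the dimensions $M=64$, $N=12$ used in [1], with $B=I$. The root-mean-square error is then at least $\frac14\sqrt{1-L^{-2}}$. For this channel $\operatorname{cond}_F(H^HH)$ is typically about $18$, so estimate (2) for half precision is about $3\cdot10^{-3}$. With $L$ nodes, the DFT interpolation error exceeds that estimate by almost two orders of magnitude.

In the limit of Theorem 4, halving the root-mean-square error asymptotically costs $4\ln2/\theta$ additional decompositions. For $\xi=12/64$ and large $L$, equation (16) gives $L\theta/2\approx2.42$. One bit of accuracy then costs about $0.57L$ decompositions.

## VIII. Conclusion

For Rayleigh channels with uncorrelated antennas and a common delay profile, we obtained the exact detection error of every channel-independent linear interpolation of the LS weights with scalar coefficients. For small target errors we found the required number of Cholesky decompositions up to absolute constants, with a matching lower bound for the flat profile. These results supply the interpolation error against which the round-off estimate of [1] can be compared when choosing a bitwidth.

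The constants in Theorem 3 are not optimized, and a specific design is better evaluated by (6). Regularized detectors, user-dependent profiles, and nonlinear or channel-dependent interpolation are not covered.

## References

[1] A. Osinsky, R. Bychkov, M. Trefilov, V. Lyashev and A. Ivanov, "Probabilistic examination of least squares error in low-bitwidth Cholesky decomposition," arXiv:2404.05082, 2024.

[2] M. Borgmann and H. Bölcskei, "Interpolation-based efficient matrix inversion for MIMO-OFDM receivers," *Asilomar Conf. Signals, Systems and Computers*, 2004.

[3] D. Cescato and H. Bölcskei, "Interpolation-based QR decomposition in MIMO-OFDM systems," arXiv:0908.3463, 2009.

[4] C. Jeon, Z. Li and C. Studer, "Approximate Gram-matrix interpolation for wideband massive MU-MIMO systems," arXiv:1610.00227, 2016.

[5] S. Kashyap, C. Mollén, E. Björnson and E. G. Larsson, "Frequency-domain interpolation of the zero-forcing matrix in massive MIMO-OFDM," *IEEE SPAWC*, 2016.

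[6] A. Aminjavaheri, A. Farhang and B. Farhang-Boroujeny, "Filter bank multicarrier in massive MIMO: Analysis and channel equalization," *IEEE Trans. Signal Process.*, vol. 66, 2018.

[7] M. R. McKay, P. J. Smith, H. A. Suraweera and I. B. Collings, "On the mutual information distribution of OFDM-based spatial multiplexing: Exact variance and outage approximation," arXiv:0712.0042, 2007.

[8] A. L. Moustakas and S. H. Simon, "On the outage capacity of correlated multiple-path MIMO channels," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[9] A. T. James, "Distributions of matrix variates and latent roots derived from normal samples," *Ann. Math. Statist.*, vol. 35, 1964.

[10] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*. Oxford University Press, 1994.

[11] I. G. Macdonald, *Symmetric Functions and Hall Polynomials*, 2nd ed. Oxford University Press, 1995, Ch. I.

[12] R. Price, "A useful theorem for nonlinear devices having Gaussian inputs," *IRE Trans. Inf. Theory*, vol. 4, 1958.
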